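# Estimating the Optimal Negative Log Likelihood: A Sharp Log-Star Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-distortion theory bounds how much the negative log likelihood of a latent variable model can be reduced by changing its prior, but the bound concerns the training data. We determine how accurately this room for improvement can be known for the distribution that generated the data. For $m$ latent values, an arbitrary known likelihood function and $N\le m$ samples, the minimax error is of exact order
$$\big(\log^* m-\log^*(m/N)\big)^{-2}$$
once the difference in parentheses exceeds an absolute constant. A fixed accuracy $\varepsilon$ therefore takes $m/\log\log\cdots\log m$ samples, with $\Theta(\varepsilon^{-1/2})$ logarithms. The room for improvement can always be measured from $o(m)$ samples, which in general are too few to realize any fixed fraction of it. On the other hand, the $m/\log m$ law of entropy estimation does not extend from lossless to lossy compression. The same rate holds for the rate-distortion Lagrangian with $m$ reproduction letters.

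## 1 Introduction

A statistician has settled on a likelihood function $\ell(x|z)$ with latent values $z\in\{1,\dots,m\}$, and must decide whether the prior $p$ in her model
$$\ell_p(x)=\sum_z p(z)\,\ell(x|z)$$
deserves further work. Lastras-Montaño (2019) proposed to make this decision without carrying out the work. He identified prior optimization with the computation of a rate-distortion function, and used the identification to rederive a bound of Lindsay (1983). On data $x_1,\dots,x_N$, no prior improves the average log likelihood of $p$ by more than
$$\max_z\log c(z),\qquad c(z)=\frac1N\sum_{i=1}^N\frac{\ell(x_i|z)}{\ell_p(x_i)}.\tag{1}$$

Her model will be judged on new data from the unknown source $P$. Write $\bar\ell$ for the model with the uniform prior. The quantity she needs is
$$\Delta(P)=\max_p\;E_P\log\frac{\ell_p(X)}{\bar\ell(X)}\in[0,\log m].\tag{2}$$
Both the optimal negative log likelihood and the room for improving any given prior are obtained from $\Delta$ and the expectation of a known function. When there are more latent values than samples, the training optimum can exceed $\Delta$ by $\log(m/N)$, and a better prior may be impossible to learn. In this article we ask how well $\Delta$ can be estimated in that regime.

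One special case has a well-known answer. If $\ell(x|z)=1[x=z]$, then $\Delta=\log m-H(P)$. Paninski (2004) showed that entropy can be estimated from $o(m)$ samples, and Valiant and Valiant (2011) found the sample complexity $m/\log m$. Jiao et al. (2015) and Wu and Yang (2016) found the minimax rate. Their estimators rely on entropy being a sum of functions of single probabilities, whereas (2) is the value of a convex program that couples all the latent values.

Much less is known in general. Harrison and Kontoyiannis (2008) studied the consistency of the plug-in estimator of the rate-distortion function, and Yang and Mandt (2022) computed empirical upper and lower bounds on it. Kong and Valiant (2018) showed that, for certain linear models, the best achievable fit can be estimated before a good predictor can be learned. For (2), the best earlier bounds we know are the lower bound $m/\log m$ inherited from entropy and the essentially linear upper bound obtained by learning the prior.

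We show that neither is tight, and determine the error up to absolute constants. The upper bound splits the optimal prior into small, intermediate and large weights. Small weights are handled by simulating gradient ascent locally, and large weights by exhaustive search. An exchange inequality lets us omit the intermediate weights, provided that we omit a different range in each round. The lower bound hides one bit under many layers of encoding, which the optimal prior decodes and the sample does not.

Several ingredients come from earlier work.

- The simulation extrapolates Poisson samples with signed weights, following Good and Toulmin (1956) and Orlitsky, Suresh and Wu (2016).
- Running local algorithms on random samples is an idea from graph streaming (Peng and Sohler, 2018; Kapralov et al., 2020).
- The recursion over rounds is of the type introduced by Frank and Wolfe (1956).
- Each layer of the lower bound is a collision problem (Aaronson and Shi, 2004). We use the small-range distributions of Zhandry (2012), and the duality between polynomial approximation and indistinguishability (Bogdanov et al., 2016).
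- The layers are chained in the spirit of Nesterov's (2004) lower bound for smooth optimization.

## 2 Technical preliminaries

The data alphabet is an arbitrary measurable space, and $P$ is any distribution under which $\bar\ell(X)>0$ almost surely. The model need not be well specified. Logarithms are natural unless a base is shown. Define
$$g_0=1,\qquad g_{j+1}=2^{g_j},\qquad \log^*y=\min\{j:g_j\ge y\}.$$

Call $\varepsilon$ *achievable* for $\ell$ if some randomized estimator, given $\ell$ and $N$ independent samples, satisfies $\Pr(|\hat\Delta-\Delta(P)|>\varepsilon)\le1/3$ for every $P$. The minimax error $\varepsilon^*(m,N)$ is the infimum of the numbers achievable for every $\ell$ with $m$ latent values. Throughout, $t=m/N$.

For the upper bound we identify a data point with its posterior under the uniform prior, $x_z=\ell(x|z)/\sum_{z'}\ell(x|z')$. For $w\in[0,\infty)^m$ put
$$w(x)=\sum_z w_zx_z,\qquad |w|=\frac1m\sum_z w_z,\qquad \Phi(w)=E\log w(X)-|w|+1,\qquad \eta(w)=\Delta-\Phi(w).$$
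The function $\Phi$ is concave, and $\Phi(w)\le\Delta+\log|w|-|w|+1\le\Delta$. Hence $\eta\ge0$, with equality at $w^*=mp^*$ for an optimal prior $p^*$. Optimality at $w^*$ gives the population form of the condition $c(z)\le1$:
$$E\,\frac{w(X)}{w^*(X)}\le|w|\qquad\text{for all }w\ge0.\tag{3}$$

We also use Hoeffding's maximal inequality. For a finite family $\mathcal B$ of functions bounded by $H$ in absolute value, the expected largest deviation of their $n$-sample means from their expectations is at most
$$H\sqrt{2\log(2\#\mathcal B)/n}.\tag{4}$$

## 3 The main mathematical results

**Theorem 1 (minimax error for the room for improvement).** *There are absolute constants $c,C,k_0>0$ such that, if $1\le N\le m$ and*
$$k:=\log^*m-\log^*(m/N)\ge k_0,$$
*then*
$$\frac{c}{k^2}\le\varepsilon^*(m,N)\le\frac{C}{k^2}.$$

In particular, $\varepsilon^*(m,m)$ has order $(\log^*m)^{-2}$. Let $\log_2^{(j)}$ denote the $j$-fold iterated logarithm. Since $\log^*(\log_2^{(j)}m)=\log^*m-j$ for large $m$, the theorem also determines the sample complexity.

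**Corollary 2.** *There are absolute constants $c',C'>0$ such that, for every sufficiently small $\varepsilon$ and all $m\ge m_0(\varepsilon)$, the least $N$ with $\varepsilon^*(m,N)\le\varepsilon$ satisfies*
$$\frac{m}{\log_2^{(\lfloor c'/\sqrt\varepsilon\rfloor)}m}\le N\le\frac{m}{\log_2^{(\lceil C'/\sqrt\varepsilon\rceil)}m}.$$

### 3.1 Proof of Theorem 1: the upper bound

We begin with a rough prior, obtained from a logarithmic barrier and a standard leave-one-out argument.

**Lemma 1.** *From $\lfloor N/2\rfloor$ samples one can compute $w_0$ with $|w_0|=1$ and all coordinates at least $1/2$, such that with probability at least $0.9$,*
$$E_X\big[w^*(X)/w_0(X)\big]\le120t.\tag{5}$$

*Proof.* Let $n=\lfloor N/2\rfloor$, and let $q\in(0,\infty)^m$ be the unique maximizer of $\sum_{i\le n}\log q(x_i)+\sum_z(2\log q_z-q_z)$. Then
$$\sum_{i\le n}\frac{x_{iz}}{q(x_i)}+\frac2{q_z}=1\qquad\text{for every }z.\tag{6}$$
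Thus $q_z\ge2$ and $\sum_zq_z=n+2m\le3m$. Set $w_0=q/|q|$.

Let $q'$ be the maximizer after an independent point $X$ is added. Subtract the two versions of (6), multiply by $q'_z-q_z$ and sum over $z$. The terms from the first $n$ points are nonpositive, so
$$2\sum_z\frac{(q'_z-q_z)^2}{q_zq'_z}\le\frac{q'(X)-q(X)}{q'(X)}\le1.$$
This forces $q'_z\le2q_z$ for every $z$. Exchangeability and (6) for $q'$ give $E[X_z/q'(X)]\le1/(n+1)$. Hence $E[w^*(X)/w_0(X)]\le6m/(n+1)\le12t$, and Markov's inequality gives (5). ∎

The next lemma says that we can evaluate the best way of adding small weights to a vector, simultaneously for exponentially many vectors. Define
$$G_\lambda(b)=\max_{v\in[0,\lambda]^m}\Phi(b+v).$$

**Lemma 2.** *Let $\lambda$ be an integer larger than an absolute constant, let $\Lambda=2^{2^{2^\lambda}}$, and let $m\ge\Lambda$. Let $w_0$ be a known vector with $|w_0|=1$, coordinates at least $1/2$, and $E[w^*(X)/w_0(X)]\le\lambda$. Let $\mathcal B$ be a known finite set of vectors such that*
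$$b\ge2w_0/\lambda\ \text{ and }\ |b|\le\lambda\ \text{ for all }b\in\mathcal B,\qquad \log(2\#\mathcal B)\le m/\sqrt\Lambda.$$
*From at most $m/\lambda$ samples one can compute $\hat G$ with*
$$E\max_{b\in\mathcal B}|\hat G(b)-G_\lambda(b)|\le15/\lambda.$$

The proof is in the Appendix. The coordinates of $w^*$ below $\lambda$ fit into $v$. Those above $\Lambda$ are few enough to be enumerated in $\mathcal B$. The following inequalities deal with the part $e$ in between: progress can be made either by adding $e$ alone or by adding everything except $e$.

**Lemma 3.** *Let $w$ have positive coordinates and let $0\le e\le w^*$. For $0\le\gamma\le1/2$ and $\theta=\gamma/(1-\gamma)$,*
$$\eta(w+e)+\eta(w+w^*-e)\le\eta(w)+|w|,\tag{7}$$
$$\eta(w+\theta e)+\eta\big((1-\gamma)w+\gamma(w^*-e)\big)\le(2-\gamma)\eta(w)+2\gamma^2|e|.\tag{8}$$

*Proof.* At every $x$ and for every $\theta\ge0$,
$$(w+\theta e)(x)\cdot\big(w+\theta(w^*-e)\big)(x)\ge w(x)\cdot(w+\theta w^*)(x).$$
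For (7), put $\theta=1$ and take expected logarithms. The linear terms of $\Phi$ cancel, and $\eta(w+w^*)\le|w|$.

For (8), first multiply both sides by $1-\gamma$. The linear terms now differ by $(\theta-\gamma)|e|\le2\gamma^2|e|$, and concavity gives $\eta((1-\gamma)w+\gamma w^*)\le(1-\gamma)\eta(w)$. ∎

**The estimator.** Set
$$J=\lfloor k/20\rfloor,\quad I=\lceil\log(120t)\rceil,\quad L=I+4J+1,\quad\delta=J^{-3},\quad\lambda_j=g_{\log^*t+J+3j}.$$
Thus $\lambda_{j+1}$ is the $\Lambda$ associated with $\lambda_j$. We have $m\ge\lambda_{4J+2}$ because $13J+6<k$. Also $\lambda_0\ge2^{2^{\max(t,J-1)}}$. For large $k_0$, therefore, $\lambda_0$ exceeds the constant in Lemma 2 and each of $120t$, $2^{L+1}$, $2tL$ and $450LJ^3$.

Put $\gamma_i=4/(i+7)$ and $\Gamma=\{1,1-\gamma_1,\dots,1-\gamma_J\}\subset[1/2,1]$. Let $\mathcal H_j$ consist of the nonnegative integer vectors $h$ with $|h|\le2$ and at most $s=\lfloor2m/\lambda_{j+1}\rfloor$ nonzero coordinates. Then
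$$\log\#\mathcal H_j\le\log\left[\binom ms\binom{2m+s}{s}\right]\le\frac{4m}{\lambda_{j+1}}\log(9\lambda_{j+1}).\tag{9}$$

Start from $b_0=w_0$, given by Lemma 1, and run $L$ rounds. The first $I$ rounds have *scale* $0$, and the remaining rounds have scales $1,2,\dots,4J+1$. In round $i$, of scale $j$, apply Lemma 2 with fresh samples, with $\lambda=\lambda_j$, and with
$$\mathcal B=\{\alpha b_{i'}+h:\ 0\le i'<i,\ \alpha\in\Gamma,\ h\in\mathcal H_j\}.$$
Let $b_i$ maximize $\hat G$ on $\mathcal B$. The output $\hat\Delta$ is $\hat G(b_L)$ from the last round.

The rounds use at most $Lm/\lambda_0\le N/2$ samples. Every $b\in\mathcal B$ satisfies $b\ge2^{-L}w_0$ and $|b|\le2L+1$. Together with (9), this verifies the hypotheses of Lemma 2 whenever (5) holds. By Markov's inequality, with probability at least $0.8$, (5) holds and every estimate in every round is accurate to $\delta/3$. We work on this event.

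**What one round achieves.** Let $w_i=b_i+v_i$ attain $G_{\lambda_j}(b_i)$, let $v_0=0$, and write $\eta_i=\eta(w_i)$. The vectors $v_i$ appear only in the analysis. Let $e_j$ be the restriction of $w^*$ to the coordinates with $\lambda_j/2<w_z^*\le\lambda_{j+1}/2$, so that $\sum_j|e_j|\le1$.

Suppose round $i$ has scale $j$. For all $i'<i$, $\alpha\in\Gamma$ and $\theta\in[0,1]$,
$$\eta_i\le\eta(\alpha w_{i'}+\theta e_{j+1})+\delta,\tag{10}$$
$$\eta_i\le\eta\big(\alpha w_{i'}+\theta(w^*-e_j)\big)+\delta\qquad\text{if }j\ge1.\tag{11}$$
Indeed, each vector on the right has the form $\alpha b_{i'}+h+v$, where $v\in[0,\lambda_j]^m$ and $0\le h\le w^*$ is supported on $\{z:w_z^*>\lambda_{j+1}/2\}$. Rounding $h$ up puts it in $\mathcal H_j$ and lowers $\Phi$ by at most $2/\lambda_{j+1}\le\delta/3$. Maximizing $\hat G$ in place of $G_{\lambda_j}$ loses at most $2\delta/3$.

**Reaching a constant gap.** By (5) and Jensen's inequality, $\eta_0\le I$. Since $\eta_I\ge0$, some round $i\le I$ has $\eta_i\ge\eta_{i-1}-1$. Put $w=w_{i-1}$. By (10), both $\eta(w/2)$ and $\eta(w+e_1)$ are at least $\eta(w)-2$.

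Since $\eta(w/2)=\eta(w)+\log2-|w|/2$, the first bound gives $|w|\le6$. The second bound and (7) then give $\eta(w+w^*-e_1)\le8$. By (11), $\eta_{I+1}\le9$.

**Closing the gap.** Group the remaining rounds into $2J$ pairs, with scales $(2r,2r+1)$. Suppose a pair consists of rounds $i+1$ and $i+2$. Apply (10) to round $i+1$ and (11) to round $i+2$, both starting from $w_i$. Inequality (10) also gives $\eta_{i+2}\le\eta_{i+1}+\delta$. Combining these with (8),
$$\eta_{i+2}\le(1-\gamma/2)\eta_i+\gamma^2|e_{2r+1}|+2\delta\qquad\text{for }\gamma\in\{0,\gamma_1,\dots,\gamma_J\}.$$

At least $J$ pairs have $|e_{2r+1}|\le1/J$. Use $\gamma_1,\dots,\gamma_J$ in order on $J$ of them, and $\gamma=0$ on the others. Then $\eta_L\le A_J+4J\delta$, where
$$A_0=9,\qquad A_i=\frac{i+5}{i+7}A_{i-1}+\frac{16}{J(i+7)^2}.$$
We have $(i+6)(i+7)A_i\le(i+5)(i+6)A_{i-1}+16/J$, so $A_J\le394/J^2$. Therefore
$$|\hat\Delta-\Delta|\le\eta_L+\delta/3\le400/J^2,$$
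which proves the upper bound. ∎

### 3.2 Proof of Theorem 1: the lower bound

We construct one likelihood function and two random sources that $N$ samples cannot distinguish. The first source is exactly of the form $\ell_p$. The second is usually at total variation distance $\Omega(1/k)$ from every $\ell_p$.

**Lemma 4.** *Let $\kappa\ge4$ be an integer and let $\Sigma$ be a set of $\kappa^{41}$ labels. There are two distributions on strings of $\kappa^{20}$ labels, called crowded and spread, such that:*

1. *they have the same marginal on any $\kappa^4$ positions;*
2. *a crowded string always contains at most $\kappa^{18}$ distinct labels;*
3. *a spread string has no repeated label with probability at least $1-3/\kappa$.*

*Proof.* Define $\mathcal D_s$ by drawing $s$ independent uniform labels and letting each position choose one of the $s$ draws uniformly and independently. Under $\mathcal D_\infty$, all positions receive independent uniform labels.

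Put $K=\kappa^4$ and $\theta=1/s$. The choices of $K$ given positions induce a given partition into $i$ classes with probability $\theta^{K-i}\prod_{l<i}(1-l\theta)$. Given the partition, the classes receive independent uniform labels. So every probability involving $K$ positions is a polynomial of degree at most $K$ in $\theta$, also at $\theta=0$.

Let $A$ be any polynomial of degree at most $K$, and let $\|A\|$ be its supremum norm on $[0,\kappa^{-9}]$. Markov's polynomial inequality gives $\|A'\|\le2K^2\kappa^9\|A\|$. Every point of the interval is within $\kappa^{-18}$ of some $1/s$ with $\kappa^9\le s\le\kappa^{18}$. Hence
$$|A(0)|\le\|A\|\le(1-2/\kappa)^{-1}\max_{\kappa^9\le s\le\kappa^{18}}|A(1/s)|.$$
By Hahn–Banach there is a signed measure $\mu=\mu^+-\mu^-$ on these values of $s$, of norm at most $(1-2/\kappa)^{-1}$, with $A(0)=\int A(1/s)\,d\mu$ for every such $A$.

Taking $A=1$ shows that $\mu^+$ and $\delta_\infty+\mu^-$ have equal mass. Normalize them, and mix $\mathcal D_s$ over each to obtain the crowded and spread distributions respectively. Properties 1 and 2 follow. The spread mixture gives weight at least $1-2/\kappa$ to $\mathcal D_\infty$, under which a repetition has probability at most $1/\kappa$. ∎

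**A tree of encodings.** A *node* $u$ of level $j$ carries a hidden symbol $y_u$ in the field $\mathbb F_{g_j}$. For $j\ge5$, a *block* of level $j$ encodes such a symbol $y$ as a random array.

Put $g=g_j$ and $\kappa=g_{j+1}$. The array has $\kappa^{20}$ rows and $g$ independent columns indexed by $\mathbb F_g$. Column $y$ is crowded and the others are spread. Any $K_j:=g_{j+1}^4$ rows therefore have a joint distribution that does not depend on $y$.

The set $\Sigma^g$ of row values has size a power of $g_{j-1}$, so we identify it with a vector space over $\mathbb F_{g_{j-1}}$. For each row index $i$ and each nonzero linear functional $\phi$, the block has a *child* $(i,\phi)$. This is a node of level $j-1$ whose symbol is $\phi$ applied to row $i$. Two different row values agree under at most a fraction $1/g_{j-1}$ of these functionals. The number $S_j$ of children satisfies
$$g_{j+1}\le S_j\le B_j:=2^{50g_j^3}.$$

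The tree has leaves at level $j_0$ and a root at level $j_1$. Each node of level $j>j_0$ encodes its symbol in $M_j$ conditionally independent blocks, where $M_j=B_{j+1}$ for $j<j_1$.

To choose the remaining parameters, suppose first that $t\ge16B_5^2$. Put $\beta=1$, and let $j_0\ge4$ be the largest index with $16B_{j_0+1}^2\le t$. If $t<16B_5^2$, put $j_0=4$ and $\beta=1/(16B_5^2)$. In both cases, for large $k_0$,
$$n^\circ:=\frac{m}{8B_{j_0+1}}\ge2B_{j_0+1}\max(1,\beta N).\tag{12}$$

The number $V_j$ of leaves below a block of level $j$ satisfies $V_{j_0+1}=S_{j_0+1}\le n^\circ$ and $V_{j+1}=S_{j+1}B_{j+1}V_j$. Let $j_1$ be the largest index with $V_{j_1}\le n^\circ$, and put $M_{j_1}=\lceil n^\circ/V_{j_1}\rceil\le B_{j_1+1}^2$. If $n_j$ denotes the number of nodes of level $j$, then $n^\circ\le n_{j_0}\le2n^\circ$.

Finally, $t<16B_{j_0+2}^2\le g_{j_0+4}$ and $m\ge g_{j_1+1}$. The depth of the tree therefore satisfies
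$$1\le T:=j_1-j_0\le k+3.\tag{13}$$

**The source.** The data alphabet consists of a symbol $\star$ and all triples $(u,\chi,s)$. Here $u$ is a node, $\chi$ is one of the $\pm1$-valued additive characters of its field, and $s=\pm1$. For $u$ of level $j$, define distributions on the triples belonging to $u$ by
$$H^\pm_{u,y}(u,\chi,s)=\frac{1\pm s\chi(y)}{2g_j}.$$
Their average is the uniform distribution $U_u$ on these triples, whatever the value of $y$. Orthogonality of characters gives
$$E_{H^\pm_{u,y}}[s\chi(y')]=\pm1[y=y'].\tag{14}$$

Given the hidden symbols, the source is
$$P=(1-\beta)\delta_\star+\frac\beta T\left[\frac12H^-_{\mathrm{root},0}+\sum_{j_0<j<j_1}\ \operatorname*{avg}_{u\text{ of level }j}U_u+\frac12\operatorname*{avg}_{\text{leaves }u}H^+_{u,y_u}\right].$$
It depends on the hidden symbols only through the leaves. The two hypotheses are $y_{\mathrm{root}}=0$ and $y_{\mathrm{root}}=1$.

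**The likelihood function.** Consider a block of a node $u$ of level $j$, and put $g=g_j$. A latent value for this block is a *claim*, consisting of:

- a symbol $y\in\mathbb F_g$;
- row indices $i_0,i_1,\dots,i_g$, of which $i_1,\dots,i_g$ are distinct;
- row values $a_0,a_1,\dots,a_g$, of which $a_1,\dots,a_g$ agree in column $y$.

Its likelihood is
$$\ell(\cdot|z)=\frac12H^-_{u,y}+\frac12\operatorname*{avg}_{0\le r\le g,\ \phi\ne0}H^+_{(i_r,\phi),\,\phi(a_r)}.$$
All claims are included, so $\ell$ does not depend on the hidden symbols.

A block has at most $g\kappa^{(20+41g)(g+1)}\le B_j$ claims. Level $j_0+1$ thus has at most $n_{j_0}B_{j_0+1}$ claims. A higher level $j$ has at most $n_{j-1}B_j=n_{j-1}M_{j-1}\le n_{j-2}$. The total is at most $n_{j_0}(B_{j_0+1}+2)<m$. Give each remaining latent value the likelihood $\delta_\star$.

**Lemma 5.** *If $y_{\mathrm{root}}=0$, then $P=\ell_p$ for some $p$. If $y_{\mathrm{root}}=1$, then with probability at least $7/8$,*
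$$\min_pD_{\mathrm{KL}}(P\|\ell_p)\ge\frac{\beta^2}{72T^2}.$$

*Proof.* In a block of $u$, call a row *popular* if its label in column $y_u$ occurs in at least $g$ rows. At most $g\kappa^{18}$ rows are unpopular, which is at most a fraction $1/(g+1)$ of all rows.

Choose $i_1$ uniformly among the popular rows. Choose $i_2,\dots,i_g$ uniformly without replacement among the other rows with the same label. Each of these indices is uniform on the popular rows. Since at least a fraction $g/(g+1)$ of the rows are popular, we can choose the law of $i_0$ so that the average of the laws of $i_0,\dots,i_g$ is uniform on all rows.

Claim the true symbol and the true row values. The resulting mixture of likelihoods is
$$\frac12H^-_{u,y_u}+\frac12\operatorname*{avg}_{\text{children }u'}H^+_{u',y_{u'}}.$$
Give each level prior mass $\beta/T$, divided equally among its blocks, and give mass $1-\beta$ to $\delta_\star$. At each intermediate node the two halves add up to $U_u$. If $y_{\mathrm{root}}=0$, the result is $P$.

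Now let $y_{\mathrm{root}}=1$. Call a block *clean* if none of its spread columns contains a repetition. Call a node *alive* if every block above it is clean. A leaf fails to be alive with probability at most $\sum_{j\ge5}3g_j/g_{j+1}<1/32$. So, with probability at least $7/8$, at least three quarters of the leaves are alive. Assume this event.

Define $f(\star)=0$ and, for $u$ of level $j$,
$$f(u,\chi,s)=1[u\text{ alive}]\,s\chi(y_u)-3/g_j.$$
For a claim $z$ in a block of $u$, let $\pi$ be the fraction of pairs $(r,\phi)$ for which the child $(i_r,\phi)$ is alive and has symbol $\phi(a_r)$. By (14),
$$2E_{\ell(\cdot|z)}f\le-1[u\text{ alive},\,y=y_u]+\pi-3/g_{j-1}.$$
The right side is nonpositive in every case:

- If $u$ is not alive or the block is not clean, then $\pi=0$.
- If $u$ is alive and $y=y_u$, the first term is $-1$.
- Otherwise column $y$ has no repetition, so at most one of $a_1,\dots,a_g$ is the true value of its row. Then $\pi\le2/(g+1)+1/g_{j-1}\le3/g_{j-1}$.

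Thus $E_{\ell_p}f\le0$ for every $p$. On the other hand,
$$E_Pf\ge\frac\beta T\Big(\frac38-\sum_{j\ge4}\frac3{g_j}\Big)\ge\frac\beta{4T}.$$
Since $-2\le f\le1$, the total variation distance from $P$ to every $\ell_p$ is at least $\beta/(12T)$. Pinsker's inequality finishes the proof. ∎

**Lemma 6.** *The distributions of the $N$ samples under the two hypotheses are within total variation distance $1/16$.*

*Proof.* The nodes and characters appearing in the sample are independent of the hidden symbols. Condition on them. Call a leaf *exposed* if it appears. Call a block of level $j$ exposed if more than $K_j$ of its children are exposed, and call a non-leaf node exposed if one of its blocks is.

We claim that, for an unexposed node, the joint law of the symbols at the exposed leaves below it does not depend on its own symbol. This is trivial for a leaf. For an unexposed block, the subtrees of the children are independent given the array. By induction, the unexposed children contribute fixed laws. The exposed children depend on at most $K_j$ rows, whose joint law does not depend on the encoded symbol. The blocks of a node are conditionally independent, so the claim follows.

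It remains to bound the probability that the root is exposed. Any $r$ given leaves are all exposed with probability at most $\rho^r$, where $\rho=\beta N/n_{j_0}$. By (12), $\rho\le1/(2B_{j_0+1})$.

Define a *witness* for a leaf to be that leaf. A witness for a node of level $j$ is a union of witnesses for $K_j+1$ distinct children of one of its blocks. An exposed node has a witness consisting of exposed leaves. Let $\rho_j$ be the sum of $\rho^{\text{size}}$ over the witnesses for a node of level $j$. Then $\rho_{j_0}=\rho$ and
$$\rho_j\le M_j(S_j\rho_{j-1})^{K_j+1}.$$
If $\rho_{j-1}\le1/(2B_j)$, this gives $\rho_j\le B_{j+1}^22^{-K_j}\le1/(2B_{j+1})$, because $g_{j+1}^4\ge150g_{j+1}^3+1$. By induction, the root is exposed with probability at most $\rho_{j_1}\le1/16$. ∎

To conclude, write
$$\Delta(P)=D_{\mathrm{KL}}(P\|\bar\ell)-\min_pD_{\mathrm{KL}}(P\|\ell_p).$$
The first term is the same for all our sources. Indeed, in a uniformly random claim each $a_r$ is uniform given the row indices. Hence, at a leaf, $\bar\ell(u,\chi,s)$ does not depend on $s$ when $\chi$ is nontrivial. Changing a leaf's symbol only flips $s$ for some nontrivial characters.

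By Lemma 5, an estimator with error less than $\beta^2/(144T^2)$ would give a test whose two error probabilities sum to at most $1/3+1/3+1/8<15/16$. This contradicts Lemma 6. By (13),
$$\varepsilon^*(m,N)\ge\frac{\beta^2}{144(k+3)^2}.$$
Since $\beta$ is bounded below by an absolute constant, Theorem 1 is proved. ∎

### 3.3 Lower bounds on negative log likelihood and rate-distortion functions

Whenever $E[-\log\bar\ell(X)]$ is finite,
$$\min_pE[-\log\ell_p(X)]=E[-\log\bar\ell(X)]-\Delta.$$
Replacing $\Delta$ by $\hat\Delta+C/k^2$ gives a population counterpart of (1). With probability at least $2/3$, it is a lower bound on the negative log likelihood of every prior, with slack at most $2C/k^2$. All sources in Section 3.2 share the same value of $E[-\log\bar\ell(X)]$. Hence no method can guarantee slack of smaller order, even when that value is known.

Now let $d(x,z)\in[0,\infty]$ be a distortion function with $m$ reproduction letters, normalized so that $\min_zd(x,z)=0$. For a slope $\alpha>0$, the classical variational formula (Berger, 1971; Lastras-Montaño, 2019, Theorem 1) reads
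$$\inf_D\{R(D)+\alpha D\}=\min_pE\Big[-\log\sum_zp(z)e^{-\alpha d(X,z)}\Big].$$

**Corollary 3.** *Under the hypotheses of Theorem 1, with $k_0$ enlarged if necessary, the minimax error for this Lagrangian over all such distortion functions and all sources has order $k^{-2}$.*

*Proof.* The quantity $\Delta$ depends only on the law of the normalized vector $(X_z)$, and Section 3.1 never uses that $\ell(\cdot|z)$ integrates to one. It therefore applies to the kernel $e^{-\alpha d}$. Conversely, the likelihood of Section 3.2 gives the same vectors as the distortion function
$$d(x,z)=\alpha^{-1}\log\big(\max_{z'}\ell(x|z')/\ell(x|z)\big).$$
The Lagrangian equals $-\Delta$ plus the expectation of a known function with values in $[0,\log m]$. That expectation can be estimated with root mean square error at most $(\log m)/\sqrt N$. This is negligible compared with $k^{-2}$, since $k\ge2$ implies $N\ge m/\log_2m$. ∎

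## 4 Examples and interpretation

Two examples with $\ell(x|z)=1[x=z]$ show what the upper bound achieves.

First let $P$ be uniform, so that $\Delta=0$. The empirical distribution has entropy at most $\log N$. The training data therefore indicate an improvement of at least $\log t$ over the uniform prior, and (1) is at least as large.

Next let $P$ be uniform on a random half of the alphabet, so that $\Delta=\log2$. Given the data, the posterior mean $\bar P$ equals $2/m$ on the observed symbols and is at most $1/m$ elsewhere. Any learned prior thus has expected improvement at most
$$E\sum_x\bar P(x)\log\big(m\bar P(x)\big)\le\frac{2\log2}{t}.$$

Take, for instance, $t$ of order $\log^*m$. The error of the training estimate diverges in the first example, and the learnable fraction of the improvement vanishes in the second. Yet Theorem 1 estimates $\Delta$ with vanishing error for every source and every likelihood function.

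In the other direction, $m/\log\log m$ samples estimate entropy with vanishing error. For general likelihood functions the error remains bounded away from zero at this sample size. It also does so when $\log\log m$ is replaced by any fixed iterate of the logarithm.

## 5 Conclusions and future work

We have determined, up to absolute constants, how accurately data can reveal the room for improving a prior. In the worst case, measuring the improvement needs asymptotically fewer samples than obtaining it. At accuracy $\varepsilon$, the saving is a $\Theta(\varepsilon^{-1/2})$-fold iterated logarithm.

The result describes a statistical limit. Its constants are far from practical, and the estimator searches an exponentially large set. We do not know whether a polynomial-time estimator attains the same rate. The hard likelihood function is also highly structured. It remains open which natural families, including Gaussian and neural decoders with continuous latent variables, permit a larger saving.

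## References

S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *J. ACM*, 2004.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.

I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

M. T. Harrison and I. Kontoyiannis. Estimation of the rate-distortion function. *IEEE Trans. Inf. Theory*, 2008.

J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

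M. Kapralov, S. Mitrović, A. Norouzi-Fard and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. *SODA*, 2020.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

L. A. Lastras-Montaño. Information theoretic lower bounds on negative log likelihood. *ICLR*, 2019.

B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

L. Paninski. Estimating entropy on $m$ bins given fewer than $m$ samples. *IEEE Trans. Inf. Theory*, 2004.

P. Peng and C. Sohler. Estimating graph parameters from random order streams. *SODA*, 2018.

G. Szegő. *Orthogonal Polynomials*. AMS, fourth edition, 1975.

G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

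Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

Y. Yang and S. Mandt. Towards empirical sandwich bounds on the rate-distortion function. *ICLR*, 2022.

M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.

## 6 Appendix

### 6.1 Supporting proof for Lemma 2

Symbols introduced here are local to this proof. Write
$$G_\lambda(b)=1-|b|+E\log w_0(X)+E\log\frac{b(X)}{w_0(X)}+\max_{v\in[0,\lambda]^m}\psi_b(v),$$
$$\psi_b(v)=E\log\Big(1+\frac{v(X)}{b(X)}\Big)-|v|.$$
Note that $b(x)\ge1/\lambda$. Divide the data into two halves of $\lfloor m/(2\lambda)\rfloor$ samples each.

**Step 1: the two plain expectations.** Since $1/2\le w_0(x)\le m$, the mean of $\log w_0$ over the first half has expected error at most $1/\lambda$.

Truncate $b/w_0$ from above at $\lambda^4$. By $\log_+y\le\sqrt y$, Cauchy–Schwarz and (3), this changes $E\log(b/w_0)$ by at most
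$$\lambda^{-2}E\sqrt{b/w_0}\le\lambda^{-2}\sqrt{E[b/w^*]\,E[w^*/w_0]}\le1/\lambda.$$
The truncated logarithm is bounded by $\lambda$ in absolute value. By (4), its sample means have expected maximal error at most $1/\lambda$. This step costs $3/\lambda$ in total. It remains to estimate $\max\psi_b$.

**Step 2: a bounded number of gradient steps.** Let $\nu_z(dx)=mx_zP(dx)$, with total mass $d_z$. Then $\sum_z\nu_z=mP$ and $|d|=1$. Put $a_z=\min(\lambda,d_z/\lambda)$. Restricting $v$ to $\prod_z[a_z,\lambda]$ lowers the maximum by at most $|a|\le1/\lambda$, and fixes $v_z=\lambda$ whenever $d_z\ge\lambda^2$.

Use the norm $\|\xi\|^2=m^{-1}\sum_z\xi_z^2$. For $\xi$ supported on the other coordinates, the second derivative of $\psi_b$ in direction $\xi$ has absolute value at most
$$\lambda^2E\,\xi(X)^2\le\lambda^2m^{-1}\sum_zd_z\xi_z^2\le\lambda^4\|\xi\|^2.$$
Projected gradient ascent from $v^0_z=\lambda$ is
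$$v_z^{r+1}=\operatorname{clip}_{[a_z,\lambda]}\left(v_z^r+\lambda^{-4}\Big(\int\frac{\nu_z(dx)}{b(x)+v^r(x)}-1\Big)\right).\tag{15}$$
For a concave function with $L$-Lipschitz gradient, $R$ projected steps of size $1/L$ leave an error of at most $L\,\mathrm{diam}^2/(2R)$ (Beck and Teboulle, 2009, Theorem 3.1). With $R=\lambda^7$, therefore, $\psi_b(v^R)$ is within $2/\lambda$ of $\max\psi_b$.

**Step 3: evaluating the iteration on a random tree.** Set $B=4^{R+3}\lambda^6$. A *marked point* is a point $x$ together with $B$ independent latent values drawn from the probability vector $x$. An *ideal record* for $z$ is a Poisson process of marked points with intensity $B\nu_z$.

Grow a tree in which each vertex is labelled by a latent value and receives a fresh ideal record for it. The marks in that record label its children. At a vertex with record $\Pi$, define $\hat v^0=\lambda$ and $\hat a=\min(\lambda,\#\Pi/(B\lambda))$, and let
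$$\hat v^{r+1}=\operatorname{clip}_{[\hat a,\lambda]}\left(\hat v^r+\lambda^{-4}\Big(\frac1B\sum_{x\in\Pi}\frac1{b(x)+\bar v^r(x)}-1\Big)\right).$$
Here $\bar v^r(x)$ is the average of $\hat v^r$ over the $B$ children attached to $x$.

Let $\epsilon_r$ be the largest value of $E|\hat v^r-v_z^r|$ over labels $z$. We have $E|\hat a-a_z|\le B^{-1/2}$. This follows from the Poisson variance when $d_z\le\lambda^2$, and then by stochastic monotonicity when $d_z>\lambda^2$. If $d_z\ge\lambda^2$, it also bounds the error of $\hat v^{r+1}$.

If $d_z<\lambda^2$, compare with (15). Replacing $\bar v^r(x)$ by $v^r(x)$ changes the normalized sum by at most $\lambda^4(\epsilon_r+\lambda/\sqrt B)$ in expectation. The resulting sum has the mean required in (15), and standard deviation at most $\lambda^2/\sqrt B$. Clipping is 1-Lipschitz in both its argument and its lower endpoint. Hence
$$\epsilon_{r+1}\le2\epsilon_r+2\lambda/\sqrt B,\qquad\text{so}\qquad\epsilon_R\le2^{R+1}\lambda/\sqrt B.$$

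A *seed* consists of a marked point $X\sim P$ and a uniformly random latent value $z_0$. Grow trees from the marks and from $z_0$, and put
$$Y_b=\log\big(1+\bar v^R(X)/b(X)\big)-\hat v^R(z_0).$$
Then $|Y_b|\le\lambda$ and
$$|EY_b-\psi_b(v^R)|\le\lambda(\epsilon_R+\lambda/\sqrt B)+\epsilon_R\le1/\lambda.$$

Call a record *full* if it has at least $F=B\lambda^2$ points. At such a vertex $\hat v^r=\lambda$ for all $r$, so its children are not needed. Thus a breadth-first *exploration* of depths $0,\dots,R-1$ computes $Y_b$ using at most
$$Q=(2FB)^{R+1}$$
visits. Each visit returns either "full" or a record with fewer than $F$ points. The exploration does not depend on $b$.

**Step 4: simulating ideal records with signed weights.** A *thin record* for $z$ is a Poisson process of marked points with intensity $\nu_z/(4\lambda Q)$. Its mean size is $y=d_z/(4\lambda Q)$. An ideal record has mean size $\sigma y$, where $\sigma=4\lambda QB$.

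The Laguerre polynomials $\mathcal L_j(y)=\sum_i\binom ji(-y)^i/i!$ satisfy, for $y\ge0$,
$$|\mathcal L_j(y)|\le e^{y/2},\qquad e^{-(\sigma-1)y}=\frac1\sigma\sum_{j\ge0}(1-1/\sigma)^j\mathcal L_j(y)$$
(Szegő, 1975, Sections 5.1 and 7.21). Truncate the series at $j=M$, and write the result as $A(y)=\sum_ic_iy^i/i!$. Then $|c_i|\le2^M$, $c_i=0$ for $i>M$, and
$$|A(y)-e^{-(\sigma-1)y}|\le e^{-M/\sigma}e^{y/2}.$$

Given a thin record $\Pi$, assign the signed weight $\sigma^{\#S}c_{\#\Pi-\#S}$ to each subcollection $S$ with $\#S<F$. Assign to "full" the weight that makes the total equal to one. If $\#\Pi\ge F+M$, all the weight is on "full". In every case, the sum of the absolute weights is at most
$$W=1+2^{F+2M+1}\sigma^F.$$

After averaging over $\Pi$, the signed measure on records of size $j<F$ is $e^{-y}A(y)(\sigma y)^j/j!$ times the law of $j$ independent marked points from $\nu_z/d_z$. For an ideal record, the factor is $e^{-\sigma y}(\sigma y)^j/j!$. The two measures on outcomes therefore differ in norm by at most
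$$2e^{-M/\sigma}\sum_{j<F}e^{-y/2}\frac{(\sigma y)^j}{j!}\le2(2\sigma)^Fe^{-M/\sigma}=:\zeta.$$
This bound is uniform in $z$. Let $M$ be the least integer with $\zeta\le1/(2Q\lambda^2)$.

A *signed exploration* uses a fresh thin record at each visit. It selects an outcome with probability proportional to its absolute weight. It then multiplies a running factor $\omega$, initially one, by the sign of that weight and by the sum of the absolute weights. Thus
$$|\omega Y_b|\le H:=\lambda W^Q.$$
Each visit replaces a probability kernel by a signed kernel within $\zeta$ of it in norm. Induction on the number of remaining visits shows that $E[\omega Y_b]$ differs from the ideal $EY_b$ by at most
$$\lambda\big((1+\zeta)^Q-1\big)\le1/\lambda.$$

We also need the following bound for a signed exploration:
$$E[\text{number of visits to }z]\le Q(1+d_z)/m.\tag{16}$$
At depth zero the expectation is at most $B(1+d_z)/m$. A visit to $z'$ selects on average at most $\min(F,d_{z'})\le2Fd_{z'}/(1+d_{z'})$ points. The selection does not depend on their values, so each has law $\nu_{z'}/d_{z'}$. A bound $C_r(1+d_{z'})/m$ at depth $r$ therefore yields, at depth $r+1$, the bound
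$$\frac{2FBC_r}{m}\sum_{z'}\int x_z\,\nu_{z'}(dx)=\frac{2FBC_r\,d_z}{m}.$$
Summing over depths proves (16).

**Step 5: sharing the data among many explorations.** Set
$$D=16\lambda^2Q^2H,\qquad n_0=\left\lfloor\frac{m}{2\lambda HQ^2D}\right\rfloor.$$
The numbers $B,F,Q,\sigma,M$ are at most $2^{\lambda^{O(1)}}$, and $W,H,D$ are at most $2^{2^{\lambda^{O(1)}}}$. For large $\lambda$, all of them are at most $\Lambda^{1/100}$, and $n_0\ge m\Lambda^{-1/10}$.

From the second half of the data, draw $Q$ batches with independent Poisson sizes of mean $m/(4\lambda Q)$. If the data run out, use zero as the estimate of $\max\psi_b$. By Chebyshev's inequality this has probability at most $4\lambda/m$, and it adds at most $1/\lambda$ to the expected error. We may therefore analyze the batches as if the data were unlimited.

Mark each point $x$, and independently assign it to a latent value drawn from $x$. By Poisson splitting, the collections $\Pi_{z,q}$ of points assigned to $z$ in batch $q$ are independent thin records.

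Run $n_0$ signed explorations, with independent seeds taken from the first half of the data. If the $q$th visit of an exploration is to $z$, it uses $\Pi_{z,q}$. Our estimate of $\max\psi_b$ is the average of $\omega Y_b$ over these explorations.

For comparison, run the explorations in order with the same seeds and auxiliary randomness, but with one change. Use $\Pi_{z,q}$ only if $d_z\le D$ and the comparison run has not used it before. Otherwise use a new independent thin record. Every record is now fresh, so the comparison explorations are independent copies of the signed exploration in Step 4.

An exploration can differ from its comparison copy only in two ways.

1. The copy visits some $z$ with $d_z\le D$ that an earlier copy visited. By independence and (16), this has probability at most $n_0Q^2(1+D)/m\le1/(\lambda H)$.
2. The copy visits some $z$ with $d_z>D$, and either its new record or $\Pi_{z,q}$ has fewer than $F+M$ points. Both records are independent of the comparison run up to that visit. Their mean size is at least $4\lambda QH\ge2(F+M)$. By Chebyshev's inequality, each is too small with probability at most $1/(\lambda QH)$. Over $Q$ visits, the total is at most $2/(\lambda H)$.

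Neither event depends on $b$. The expected maximum over $b$ of the difference between the two averages is therefore at most $2H\cdot3/(\lambda H)=6/\lambda$.

By (4), the comparison averages have expected maximal deviation from their means at most
$$H\sqrt{2\Lambda^{1/10}/\sqrt\Lambda}\le1/\lambda.$$

Steps 1 through 5 contribute at most $3/\lambda$, $2/\lambda$, $1/\lambda$, $1/\lambda$ and $8/\lambda$ respectively. The total is $15/\lambda$, which proves Lemma 2. ∎
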